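# The number of inequalities needed to improve the ratio between the metric 2-matching problem and its LP relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd and Carr showed that, under the triangle inequality, an optimal 2-matching costs at most $4/3$ times an optimal fractional 2-matching. We ask how large a linear relaxation, chosen independently of the costs, must be in order to do better. For odd $k$, we show that the blossom constraints with fewer than $k$ teeth give a worst-case ratio of exactly $1+1/(3k)$ on $n\ge 3k+9$ nodes. We then show that these relaxations are asymptotically the smallest possible. For odd $k\le n/4$ and $1+1/(3k+6)\le\rho<1+1/(3k)$, the least number of inequalities in the edge variables that achieve ratio $\rho$ is
$$\bigl(1+O(1/n)\bigr)\,\frac{2^{\,n-2k-1}\,n!}{k!\,(n-2k)!}.$$
Thus any improvement on $4/3$ takes about $2^nn^2/8$ such inequalities, and about that many already give $10/9$. With additional variables, the size needed for ratio $1+\varepsilon$ is $(\varepsilon n)^{\Theta(1/\varepsilon)}$ for $2/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant.

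## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n\ge3$ nodes, and let $c\in\mathbb R^E$ be a *metric* cost function, that is, a nonnegative one satisfying the triangle inequality. A *2-matching* is a set of edges that meets every node exactly twice. We write $2M(c)$ for the least cost of a 2-matching.

Write $x(F)=\sum_{e\in F}x_e$ for $F\subseteq E$, and let $\delta(W)$ be the set of edges with exactly one end in $W\subseteq V$. Then $2M(c)$ is the minimum of $cx$ subject to

$$x(\delta(v))=2\quad\text{for all }v\in V,\tag{1}$$
$$0\le x_e\le 1\quad\text{for all }e\in E,\tag{2}$$
$$x\text{ integer.}\tag{3}$$

Let $Q_{2M}$ be the convex hull of the solutions of (1)–(3), and let $Q_F$ be the polytope defined by (1) and (2).

Boyd and Carr [1] proved that $2M(c)\le\frac43cx$ for every $x\in Q_F$, and that $4/3$ is best possible. So the $n(n-1)$ inequalities (2) achieve ratio $4/3$. At the other extreme, the full system of blossom constraints of Edmonds [4] achieves ratio 1. How many inequalities are needed for the ratios in between?

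To make this precise, call a polyhedron $P\subseteq\mathbb R^E$ a *relaxation* if it contains $Q_{2M}$ and is defined by (1) together with finitely many linear inequalities. These may have arbitrary real coefficients, but they may not depend on $c$. The *ratio* of $P$ is the least $\rho\ge1$ such that
$$2M(c)\le\rho\, cx\quad\text{for all metric }c\text{ and all }x\in P,$$
or $\infty$ if there is no such $\rho$. Let $N(n,\rho)$ be the least number of inequalities in a relaxation of ratio at most $\rho$. For odd $k$, put
$$\rho_k=1+\frac1{3k},\qquad b_k(n)=\frac{2^{\,n-2k-1}\,n!}{k!\,(n-2k)!}.$$

Our main result is that, for $n\ge40$, odd $k\le n/4$ and $\rho_{k+2}\le\rho<\rho_k$,

$$\Bigl(1-\frac{44}{n}\Bigr)b_k(n)\ \le\ N(n,\rho)\ \le\ \Bigl(1+\frac{17}{n^2}\Bigr)b_k(n).\tag{4}$$

Up to lower order terms, $N(n,\rho)$ is therefore a step function of $\rho$. Its first steps are as follows.

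| ratio | $N(n,\rho)$ as $n\to\infty$ |
|---|---|
| $4/3\le\rho$ | at most $n(n-1)$ |
| $10/9\le\rho<4/3$ | $\sim 2^nn^2/8$ |
| $16/15\le\rho<10/9$ | $\sim 2^nn^6/768$ |
| $22/21\le\rho<16/15$ | $\sim 2^nn^{10}/245760$ |

The number $b_k(n)$ counts the blossom constraints with $k$ teeth. For the upper bound in (4), we show that adding to $Q_F$ the blossom constraints with fewer than $k$ teeth gives ratio at most $\rho_k$. The lower bound says that no other choice of inequalities saves more than a vanishing fraction of them.

The closest earlier result on the upper bound side is due to Schalekamp, Williamson and van Zuylen [10]. They proved the conjecture of Boyd and Carr that $2M(c)$ is at most $10/9$ times the value of the subtour relaxation of the traveling salesman problem. Certain half-integer points had been treated in [2]. The constants $\rho_k$ appear in the work of Goemans [6], as the strength of comb inequalities with $k$ teeth relative to the subtour relaxation without degree constraints. All of these results assume the subtour elimination constraints, which are not valid for 2-matchings. Our bound is the theorem of [1] when $k=1$, and it implies the theorem of [10] when $k=3$. The proof mixes the given point with a combination of triangles, which can be seen as a fractional version of the three patterns used on long paths in [1].

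Our lower bound starts from the hiding set argument of Kaibel and Weltge [7]: if the segment between two points meets a polytope, then no valid inequality cuts off both points. Such arguments have given superpolynomial lower bounds for approximate formulations of knapsack [5] and capacitated facility location [8]. We use a randomized version, which yields the exact leading term.

We also determine, up to a constant factor in the exponent, the size needed for small ratios when additional variables are allowed. Here the lower bound is a reduction to a theorem of Sinha [13] on the matching polytope, which builds on [9] and [3].

Section 2 introduces the blossom relaxations and the triangle construction. Section 3 determines the ratios of these relaxations and proves (4). Section 4 treats additional variables.

We need a few more terms. The incidence vector of $F\subseteq E$ is $\chi^F$, the set of edges with both ends in $W$ is $E(W)$, and $\triangle$ denotes symmetric difference. A *cut* is a set $D=\delta(W)$. A nonempty cut determines its two *shores* $W$ and $V\setminus W$. We use the identity $\delta(W)\triangle\delta(W')=\delta(W\triangle W')$. Standard polyhedral facts can be found in [11].

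## 2 The 2-matching polytope and its blossom relaxations

For a cut $D$ and a set $T\subseteq D$ of odd size, define
$$\lambda_{D,T}(x)=x(D\setminus T)-x(T)+|T|.$$
If $x$ satisfies (2), then

$$\lambda_{D,T}(x)=\sum_{e\in D}\bigl|x_e-\chi^T_e\bigr|\ \ge\ 0.\tag{5}$$

Edmonds [4] proved that a point $x\in Q_F$ lies in $Q_{2M}$ if and only if

$$\lambda_{D,T}(x)\ge1\quad\text{for all cuts }D\text{ and all }T\subseteq D\text{ of odd size.}\tag{6}$$

We call the pair $\beta=(D,T)$ a *blossom* if the edges of $T$ are pairwise disjoint. These edges are its *teeth*, and we write $\lambda_\beta$ for $\lambda_{D,T}$. It is well known that blossoms suffice in (6). We include the proof because we need to control the number of teeth.

**Proposition 1** *If $x\in Q_F$ violates (6) for $(D,T)$, then it violates (6) for a blossom with at most $|T|$ teeth.*

**Proof:** Choose a violated pair $(D,T)$ with $|T|$ minimum. If three edges of $T$ met at a node, then by (1) they would contribute at least 1 to (5), which is impossible.

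Suppose that exactly two edges $e,f\in T$ meet at a node $v$. Consider the pair $(D\triangle\delta(v),\,T\setminus\{e,f\})$. In (5), the edges at $v$ contributed at least $2-x_e-x_f$, and they now contribute $x(\delta(v)\setminus D)\le2-x_e-x_f$. The other terms are unchanged. So the new pair is also violated, contrary to the choice of $T$. ∎

There are $n!/(2^kk!(n-2k)!)$ sets of $k$ disjoint edges, and each is contained in $2^{n-k-1}$ cuts. Hence there are exactly $b_k(n)$ blossoms with $k$ teeth. For odd $k\ge 1$, define the relaxation
$$R_k=\{x\in Q_F:\ \lambda_\beta(x)\ge1\text{ for every blossom }\beta\text{ with fewer than }k\text{ teeth}\}.$$
In particular, $R_1=Q_F$.

The next proposition produces a point that satisfies the constraints with many teeth with a large slack.

**Proposition 2** *For every $x\in Q_F$ there is a point $z\in Q_F$ such that*

*(i) $cz\le\frac43cx$ for every metric $c$;*

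*(ii) $\lambda_{D,T}(z)\ge|T|$ for every blossom $(D,T)$.*

**Proof:** Fix a node $v$. The vector $(x_{vu})_{u\ne v}$ has entries in $[0,1]$ that sum to 2, so it is a convex combination of 0/1 vectors with exactly two ones. That is, there are numbers $q_v(u,w)\ge0$, indexed by the unordered pairs of nodes other than $v$, such that
$$\sum_{\{u,w\}}q_v(u,w)=1,\qquad \sum_{w}q_v(u,w)=x_{vu}\quad\text{for all }u\neq v.$$
Give the triangle $\{uv,vw,wu\}$ the weight $q_v(u,w)/3$, and sum over all $v$:
$$z=\frac13\sum_{v\in V}\sum_{\{u,w\}}q_v(u,w)\,\chi^{\{uv,vw,wu\}}.$$

The triangles through a node $u$ have total weight $\frac13\bigl(1+\sum_{v\ne u}x_{vu}\bigr)=1$. Therefore $z(\delta(u))=2$, and $0\le z_e\le1$ for every edge $e$ at $u$. So $z\in Q_F$.

By the triangle inequality, $c_{uv}+c_{vw}+c_{wu}\le2(c_{uv}+c_{vw})$. Thus
$$cz\le\frac23\sum_{v\in V}\sum_{u\ne v}c_{vu}x_{vu}=\frac43\,cx,$$
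which is (i).

A triangle has either no edges or two edges in the cut $D$. In the second case the two edges share a node, so at most one of them is a tooth. Every triangle therefore has at least as many edges in $D\setminus T$ as in $T$. Hence $z(D\setminus T)\ge z(T)$, which is (ii). ∎

**Corollary 3** *Let $k$ be odd, let $x\in R_k$, and let $z$ be as in Proposition 2. Then $x'=(1-\frac1k)x+\frac1kz$ lies in $Q_{2M}$.*

**Proof:** By convexity, $x'\in Q_F$. Let $\beta$ be a blossom with $j$ teeth. If $j<k$, then $\lambda_\beta(x)\ge1$ and $\lambda_\beta(z)\ge1$. Since $\lambda_\beta$ is affine, $\lambda_\beta(x')\ge1$. If $j\ge k$, then (5) and Proposition 2(ii) give $\lambda_\beta(x')\ge j/k\ge1$. Now apply Proposition 1 and Edmonds' theorem. ∎

For lower bounds, we use the left-hand side of a comb inequality as a cost function, in the spirit of [6].

**Proposition 4** *Let $P$ be a relaxation of ratio at most $\rho$, and let $\beta$ be a blossom with $j$ teeth. Then every $x\in P$ satisfies*
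$$\rho\,\bigl(3j+\lambda_\beta(x)\bigr)\ge3j+1.$$
*In particular, if $\lambda_\beta(x)=0$ for some $x\in P$, then $\rho\ge\rho_j$.*

**Proof:** Let $\beta=(D,T)$, and put
$$c=\chi^D+\sum_{uv\in T}\chi^{\delta(\{u,v\})}.$$
This is a sum of incidence vectors of cuts, so it is metric. If $x$ satisfies (1), then $x(\delta(\{u,v\}))=4-2x_{uv}$, and so
$$cx=x(D)+4j-2x(T)=3j+\lambda_\beta(x).$$
By (6), it follows that $2M(c)\ge3j+1$. The claim now follows from $2M(c)\le\rho\,cx$. ∎

## 3 Main Result

We first construct points that violate exactly one blossom constraint. They will show that the ratio of $R_k$ is $\rho_k$. We then show that a single valid inequality can cut off little more than the points belonging to one blossom.

Let $\beta=(\delta(W),T)$ be a blossom with $k$ teeth. Call the $2k$ nodes covered by $T$ its *ends*. Deleting the ends from the two shores leaves two sets, which we call the *cores* of $\beta$. The core *of* an end is the core lying in the same shore.

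Suppose that both cores have at least $\max\{5,k/2\}$ nodes. For each core $A$, do the following.

1. Arrange the nodes of $A$ in a cycle, and join every two nodes whose distance on the cycle is 1 or 2. This gives a simple 4-regular graph with $2|A|\ge k$ edges.
2. Choose $k$ distinct edges of this graph, and subdivide each by a different one of the $k$ ends whose core is $A$.

Call the edges of the two resulting graphs *half-edges*. Define $p\in\mathbb R^E$ to be $1/2$ on the half-edges, 1 on the teeth, and 0 elsewhere. We call $p$ a *test point* for $\beta$. A core node meets four half-edges, and an end meets two half-edges and one tooth. No half-edge lies in $\delta(W)$. Thus

$$p\in Q_F\qquad\text{and}\qquad\lambda_\beta(p)=0.\tag{7}$$

The graph in step 1 is 4-edge connected. Indeed, any nonempty cut in it contains an edge of the cycle. That edge lies in two triangles with no other common edge, so the cut has at least three edges. All degrees are even, so it has at least four. Subdividing edges preserves edge-disjoint paths. Consequently, a cut of $K_n$ that separates two nodes of the same core contains at least four half-edges.

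**Lemma 5** *Let $p$ be a test point for a blossom $\beta=(D,T)$ with $k$ teeth, and let $\beta'=(D',T')$ be any other blossom.*

*(i) We have $\lambda_{\beta'}(p)\ge1$.*

*(ii) Suppose that $|T'|=k$, that both shores of $D'$ have at least two nodes, and that $\lambda_{\beta'}(p)<2$. Then $D'=D\triangle\delta(a)$ for an end $a$ of $\beta$, and $T'$ contains one of the two half-edges at $a$.*

**Proof:** Let $h$ be the number of half-edges in $D'$. Each of them contributes exactly $1/2$ to the sum (5) for $\lambda_{\beta'}(p)$, whether or not it lies in $T'$. Every node meets an even number of half-edges, so $h$ is even.

Suppose $h=0$. The half-edges connect each shore of $D$, and $D'$ is nonempty, so $D'=D$. Then $\lambda_{\beta'}(p)=|T\triangle T'|\ge2$, because $T$ and $T'$ are distinct sets of odd size. If $h\ge2$, then $\lambda_{\beta'}(p)\ge h/2\ge1$. This proves (i), and it shows that $h=2$ under the hypotheses of (ii).

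Assume those hypotheses. Since $h<4$, the cut $D'$ splits neither core. Each end that $D'$ separates from its core accounts for two half-edges of $D'$, and different ends account for different half-edges. There are no other half-edges in $D'$. Hence exactly one end $a$ is separated from its core.

If the two cores were in the same shore of $D'$, the other shore would be $\{a\}$, which is excluded. So they are in different shores, and $D'=D\triangle\delta(a)$.

Now $D'$ consists of the two half-edges at $a$, the $k-1$ teeth of $\beta$ not at $a$, and edges on which $p$ is zero. The half-edges already contribute 1 to (5), so $T'$ contains no edge on which $p$ is zero. Since $|T'|=k$, it must contain a half-edge at $a$. ∎

**Theorem 6** *Let $k$ be odd. The ratio of $R_k$ is at most $1+1/(3k)$, with equality if $n\ge3k+9$.*

**Proof:** Let $x\in R_k$, and let $c$ be metric. By Corollary 3 and Proposition 2(i),
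$$2M(c)\le\Bigl(1-\frac1k\Bigr)cx+\frac1k\cdot\frac43\,cx=\rho_k\,cx.$$

If $n\ge3k+9$, there is a blossom with $k$ teeth whose cores both have at least $(k+9)/2\ge\max\{5,k/2\}$ nodes. A test point for it lies in $R_k$ by (7) and Lemma 5(i). By Proposition 4, the ratio of $R_k$ is at least $\rho_k$. ∎

For the lower bound in (4), fix an odd $k$ and a real number $m\ge\max\{5,k/2\}$. Let $\mathcal B$ be the set of blossoms with $k$ teeth whose cores both have at least $m$ nodes. For each $\beta\in\mathcal B$, take a test point and relabel the nodes within each core by a uniformly random permutation. Call the resulting random test point $p^\beta$. All of these permutations are chosen independently.

**Lemma 7** *Fix a linear inequality that is valid for $Q_{2M}$, and let $\pi_\beta$ be the probability that $p^\beta$ violates it. Then*
$$\sum_{\beta\in\mathcal B}\pi_\beta\le1+\frac4m.$$

**Proof:** Let $\beta=(D,T)$ and $\beta'=(D',T')$ be distinct members of $\mathcal B$. Suppose that

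$$\lambda_{\beta'}(p^\beta)\ge2\qquad\text{and}\qquad\lambda_\beta(p^{\beta'})\ge2.\tag{8}$$

Then the midpoint of $p^\beta$ and $p^{\beta'}$ satisfies the constraints of $\beta$ and $\beta'$. It satisfies every other blossom constraint by Lemma 5(i), so it lies in $Q_{2M}$. Hence, whenever (8) holds, the two points do not both violate our inequality.

Call $\beta$ and $\beta'$ *adjacent* if $D\triangle D'=\delta(a)$ for some node $a$. We distinguish two cases.

*Case 1: $\beta$ and $\beta'$ are not adjacent.* By Lemma 5(ii), (8) always holds. By independence, $\pi_\beta\pi_{\beta'}=0$.

*Case 2: $\beta$ and $\beta'$ are adjacent.* The node $a$ is determined by $D$ and $D'$. By Lemma 5(ii), the first inequality in (8) can fail only if $a$ is an end of $\beta$ and $T'$ has an edge $au$ that is a half-edge of $p^\beta$. The set $T'$ has at most one edge at $a$, so $u$ is determined by $\beta$ and $\beta'$. The two half-edges at $a$ lead to a uniformly random pair of nodes of its core. Hence the first inequality fails with probability at most $2/m$. The same holds for the second. By independence, $\pi_\beta\pi_{\beta'}\le4/m$.

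No three members of $\mathcal B$ are pairwise adjacent. Otherwise there would be nodes $a,a',a''$ with $\delta(a)\triangle\delta(a')\triangle\delta(a'')=\emptyset$. But the left-hand side is the cut of a set of one or three nodes, and this is nonempty because $n>3$.

By Case 1, at most two of the numbers $\pi_\beta$ are therefore nonzero. If at most one is nonzero, the claim is clear. If $\pi_\beta$ and $\pi_{\beta'}$ are nonzero, then $(1-\pi_\beta)(1-\pi_{\beta'})\ge0$ gives
$$\pi_\beta+\pi_{\beta'}\le1+\pi_\beta\pi_{\beta'}\le1+\frac4m.\qquad∎$$

**Theorem 8** *Let $n\ge40$, let $k\le n/4$ be odd, and let $\rho_{k+2}\le\rho<\rho_k$. Then*
$$\Bigl(1-\frac{44}{n}\Bigr)b_k(n)\ \le\ N(n,\rho)\ \le\ \Bigl(1+\frac{17}{n^2}\Bigr)b_k(n).$$

**Proof:** We begin with the lower bound. Take $m=n/8$, so that $m\ge\max\{5,k/2\}$. Let $P$ be a relaxation with $s$ inequalities and ratio less than $\rho_k$.

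By (7) and Proposition 4, $P$ contains no test point of any $\beta\in\mathcal B$. Test points satisfy (1), so each $p^\beta$ always violates at least one of the $s$ inequalities. Summing Lemma 7 over these inequalities gives

$$|\mathcal B|\le s\Bigl(1+\frac{32}n\Bigr).\tag{9}$$

To estimate $|\mathcal B|$, fix a set $T$ of $k$ disjoint edges, and choose $W$ uniformly among the node sets with $T\subseteq\delta(W)$. The size of the core in $W$ is binomial with parameters $r=n-2k\ge n/2$ and $1/2$. Since $m\le r/4$, one of the cores can have fewer than $m$ nodes only if this size differs from $r/2$ by more than $r/4$. By Hoeffding's inequality, the probability of this is at most
$$2e^{-r/8}\le2e^{-n/16}\le\frac{12}n.$$
Thus $|\mathcal B|\ge(1-12/n)\,b_k(n)$, and (9) gives $s\ge(1-44/n)\,b_k(n)$.

For the upper bound, Theorem 6 shows that $R_{k+2}$ has ratio at most $\rho_{k+2}\le\rho$. Its number of inequalities is
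$$n(n-1)+b_1(n)+b_3(n)+\dots+b_k(n).$$
For odd $j$ with $3\le j\le n/4$, we have
$$\frac{b_{j-2}(n)}{b_j(n)}=\frac{16\,j(j-1)}{(n-2j+1)(n-2j+2)(n-2j+3)(n-2j+4)}\le\frac{16}{n^2}\le\frac1{100}.$$
So the terms $b_j(n)$ with $j<k$ sum to at most $16.2\,b_k(n)/n^2$. Also $n(n-1)=2^{3-n}b_1(n)\le0.8\,b_k(n)/n^2$. The upper bound follows. ∎

The relaxation $R_3$ has another description. Seymour [12] proved that a vector $x\ge0$ is a nonnegative combination of incidence vectors of cycles if and only if $x_e\le x(D\setminus\{e\})$ for all cuts $D$ and all $e\in D$. These are exactly the blossom constraints with one tooth. A nonnegative combination $\sum_C\mu_C\chi^C$ satisfies (1) if and only if the cycles through each node have total weight 1, and it then satisfies (2) as well. So Theorem 6 also gives the ratio of the set partitioning relaxation, which has one variable for each cycle.

**Corollary 9** *Let*
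$$CYC(c)=\min\Bigl\{\sum_Cc(C)\mu_C:\ \mu\ge0,\ \sum_{C\text{ through }v}\mu_C=1\text{ for all }v\in V\Bigr\},$$
*where $C$ ranges over the cycles of $K_n$. Then $2M(c)\le\frac{10}9\,CYC(c)$ for every metric $c$, and the constant is best possible for every $n\ge18$.*

If $x\in Q_F$ satisfies $x(D)\ge2$ for all nonempty cuts $D$, then $\lambda_{D,\{e\}}(x)=x(D)-2x_e+1\ge1$. The subtour polytope is therefore contained in $R_3$, and Corollary 9 contains the bound of [10].

## 4 Relaxations with additional variables

An *extended formulation* of a polyhedron $P$ is a system of linear equations and inequalities in variables $(x,y)$ whose solution set projects onto $P$. Its *size* is the number of inequalities. Let $N^+(n,\rho)$ be the least size of an extended formulation of a relaxation of ratio at most $\rho$.

Let $Q_M^r$ be the convex hull of the incidence vectors of all matchings of $K_r$, perfect or not. By Edmonds [4], it is defined by $y\ge0$, by $y(\delta(v))\le1$ for all nodes $v$, and by $y(E(W))\le(|W|-1)/2$ for all node sets $W$ of odd size at least 3. We use the following result.

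**Theorem 10 (Sinha [13, Theorem 1.2])** *There is an absolute constant $0<\alpha<1$ such that, if $2/r\le\eta\le1$ and $K$ is a polytope with $Q_M^r\subseteq K\subseteq(1+\eta)Q_M^r$, then every extended formulation of $K$ has size at least $\binom{r}{\lfloor\alpha/\eta\rfloor}$.*

**Theorem 11** *We have $N^+(n,10/9)=O(n^4)$. Moreover, there are absolute constants $\varepsilon_0,\gamma_1,\gamma_2>0$ such that, whenever $2/n\le\varepsilon\le\varepsilon_0$,*
$$(\varepsilon n)^{\gamma_1/\varepsilon}\le N^+(n,1+\varepsilon)\le(\varepsilon n)^{\gamma_2/\varepsilon}.$$

**Proof:** We first give an extended formulation of $R_k$. Start with (1) and (2). For each odd $j<k$ and each ordered pair of disjoint node sets $X,Y$ of size $j$, add the following block of new variables and constraints.

The block has flow variables $0\le f_{uv}\le x_{uv}$ for all ordered pairs $(u,v)$ of distinct nodes, with flow conservation outside $X\cup Y$. Let $\varphi$ be the net flow out of $X$. The block also has a free variable $\theta$, and a variable $t_e$ for each edge $e$ between $X$ and $Y$. These are subject to
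$$t_e\ge0,\qquad t_e\ge x_e-\theta,\qquad \varphi\ge2\Bigl(j\theta+\sum_et_e\Bigr)-j+1.$$

By the max-flow min-cut theorem, the largest possible value of $\varphi$ is the minimum of $x(\delta(W))$ over $X\subseteq W\subseteq V\setminus Y$. By LP duality, the smallest possible value of $j\theta+\sum_e t_e$ is the maximum of $x(T)$ over all sets $T$ of $j$ edges between $X$ and $Y$. So the block is feasible if and only if $\lambda_{\delta(W),T}(x)\ge1$ for all such $W$ and $T$.

Every blossom with fewer than $k$ teeth occurs in some block. Conversely, by Proposition 1, every block is feasible for every point of $R_k$. The system therefore projects onto $R_k$, and its size is

$$O\Bigl(n^2\sum_{j=0}^{k-2}\binom nj^2\Bigr)\qquad\text{for }k\ge3.\tag{10}$$

For $k=3$ this is $O(n^4)$, and Theorem 6 gives the first claim.

Now let $2/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/5$ is sufficiently small. Since $\varepsilon n\ge2$, we have

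$$n^2=(\varepsilon n)^2\varepsilon^{-2}\le(\varepsilon n)^{2+2\log_2(1/\varepsilon)}.\tag{11}$$

Let $k$ be the least odd integer with $k\ge d:=1/(3\varepsilon)$. Then $\rho_k\le1+\varepsilon$ and $k-2<d$. By the standard estimate $\sum_{j\le d}\binom nj\le(en/d)^d$, the size (10) is $O\bigl(n^2(3e\varepsilon n)^{2/(3\varepsilon)}\bigr)$. Together with (11), this proves the upper bound.

For the lower bound, let $P$ be a relaxation of ratio at most $1+\varepsilon$ with an extended formulation of size $s$. Put $r=\lfloor n/3\rfloor$, and note that $r\ge n/4$ because $n\ge10$. Choose disjoint edges $u_1v_1,\dots,u_rv_r$, and let $U=\{u_1,\dots,u_r\}$. Let $K$ be the projection of the polytope
$$P'=\{x\in P:\ x\ge0,\ x_{u_iv_i}=1\text{ for }i=1,\dots,r\}$$
onto the coordinates in $E(U)$. Then $K$ has an extended formulation of size at most $s+\binom n2$. We claim that

$$Q_M^r\subseteq K\subseteq(1+5\varepsilon)Q_M^r.\tag{12}$$

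Let $M$ be a matching on $U$. Together with the edges $u_iv_i$, it forms at most $r$ disjoint paths, and at least $r$ nodes lie on none of them. Join the paths into a Hamiltonian cycle, placing at least one of the unused nodes after each path. The incidence vector of this cycle lies in $P'$ and projects to $\chi^M$. This proves the first inclusion.

Next let $x\in P'$, and let $y$ be its projection. Then $y\ge0$, and $y$ has degree at most 1 at each node of $U$. Let $W\subseteq U$ have odd size $j\ge3$, and let $\beta=(\delta(W),\{u_iv_i:u_i\in W\})$. By (1),
$$\lambda_\beta(x)=x(\delta(W))-j=j-2y(E(W)).$$
Proposition 4 gives $3j+\lambda_\beta(x)\ge(1-\varepsilon)(3j+1)$, that is, $\lambda_\beta(x)\ge1-\varepsilon(3j+1)$. Hence
$$2y(E(W))\le j-1+\varepsilon(3j+1)\le(1+5\varepsilon)(j-1).$$
This proves (12).

We have $2/r\le5\varepsilon\le1$, so Theorem 10 applies with $\eta=5\varepsilon$. Put $\ell=\lfloor\alpha/(5\varepsilon)\rfloor$. For small $\varepsilon_0$ we have $\ell\ge\alpha/(10\varepsilon)$, and $r/\ell\ge5\varepsilon r\ge\varepsilon n$. Therefore
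$$s+\binom n2\ge\binom r\ell\ge\Bigl(\frac r\ell\Bigr)^{\ell}\ge(\varepsilon n)^{\alpha/(10\varepsilon)}.$$
By (11), the right-hand side is at least $n^2$ if $\varepsilon_0$ is small enough. Then
$$s\ge\tfrac12(\varepsilon n)^{\alpha/(10\varepsilon)}\ge(\varepsilon n)^{\alpha/(20\varepsilon)}.\qquad∎$$

Theorem 8 gives the asymptotic value of $N(n,\rho)$ for every fixed $\rho$ with $1<\rho<4/3$, but it does not cover the steps with $k>n/4$. For $N^+(n,\rho)$ we have not determined the exact exponent. In particular, we do not know whether an extended formulation of size $O(n^2)$ can achieve a fixed ratio below $4/3$.
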